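\documentclass{article}
\usepackage{amsmath,amssymb,amsfonts,amsthm}

\newtheorem{theorem}{Theorem}
\numberwithin{theorem}{section}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}

\DeclareMathOperator{\expc}{expc}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}

\begin{document}

\title{Choosing the Time Scale for High-Gain Controllers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
High-gain output feedback on a time scale is usually studied for minimum
phase plants, with the graininess $\mu$ kept small enough to do no harm. We
ask what a large constant gain $k$ can achieve when the time scale is chosen,
subject only to $k\mu\le c$. If the spectrum of $CB$ lies in the open right
half-plane, the Hilger circle gives a threshold for $c$. Below it, every time
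scale has asymptotically the growth rate of the zero dynamics. Above it,
under explicit generic hypotheses, periodic time scales give arbitrarily fast
decay wherever the zeros lie. For generic square plants, with no sign
condition on $CB$, and all but finitely many $c$, we find the limit of the best
rate divided by $k$. For minimal SISO plants we find the limit of the best
rate in every relative degree, borderline cases excepted. In relative degree
two, with $CAB>0$ and $c$ above an explicit threshold, it is the mean real
part of the two root-locus asymptotes and the zeros to their right. We also
obtain a switching adaptive controller for classes of plants that need not be
minimum phase.
\end{abstract}

\section{Introduction}

Raising the gain of the feedback $u=-ky$ drives some closed-loop poles to the
zeros of the plant. For this reason the minimum phase assumption is
fundamental to high-gain adaptive control \cite{BIR}. It is retained in the
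sampled versions of Owens \cite{Owens} and Ilchmann and Townley \cite{IT},
where the sampling period shrinks as the gain grows. Gravagne, Davis and
DaCunha \cite{GDD} placed the continuous and sampled controllers on a general
time scale. They observed that the graininess may rise and fall freely, as
long as its product with the gain stays below an explicit constant. This
suggests putting that freedom to use. Given a bound on the product, what is
the best time scale, and is minimum phase still needed?

It is known that memoryless output feedback becomes much more powerful when
the gain varies in time \cite{AeW,ArW}, or when the hold function is designed
\cite{Kabamba}. In the work on controller-driven sampling \cite{HO,SG}, the
full state is fed back through a matrix that changes with the sampling
interval. Here the gain is one positive constant, the hold is of order zero,
and only the sampling instants are designed. For a fixed gain, examples show
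that a sequence of individually destabilizing intervals can be stabilizing
(see the survey \cite{Hetel}). We know of no earlier description of the plants
that can be stabilized in this way at high gain, or of the attainable rates.

The paper has three main results. First, for generic MIMO plants with the
spectrum of $CB$ in the right half-plane, we locate the bound on $k\mu$ at
which the zeros stop being an obstacle. For SISO plants it is the familiar
bound $k\mu CB=2$. Second, for generic MIMO plants with no sign condition on
$CB$, we compute the best rate to first order in $k$. Third, we treat minimal
SISO plants of every relative degree, apart from borderline cases. In relative
degree two some unstable zeros can be overcome and others cannot, and one
inequality in the poles and zeros decides which. An adaptive controller
follows from these results.

The method is to average the leading exponents of a matrix product. This idea
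is due to others. Bochi and Morris \cite[Theorem~3]{BM} show that, after a
small perturbation of a set of matrices, its lower spectral radius is
governed by the first dominated exterior power. A related symmetry underlies
the theory of semigroups with interior points \cite{ST}. We cannot perturb
the plant, so we prove a version in which the sampling instants supply the
perturbations.

\section{Background}

The plant and the feedback law are
\begin{equation}\label{plant}
\dot x=Ax+Bu,\qquad y=Cx,\qquad u=-ky,
\end{equation}
with $A\in\R^{n\times n}$, $B,C^T\in\R^{n\times m}$, $n\ge m$ and $k>0$. Our
constructions use three assumptions.

\begin{description}
\item[(H1)] The only subspaces of $\C^n$ invariant under both $A$ and $BC$
are $0$ and $\C^n$.
\item[(H2)] The polynomial $k\mapsto\det(A-kBC)$ is not identically zero.
\item[(H3)] Either $CB$ has a simple nonzero eigenvalue, or $m=1$ and
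$CB=0\ne CAB$.
\end{description}

These hold on an open dense set of triples $(A,B,C)$. They also hold for
every minimal SISO plant of relative degree one or two. Indeed, a common
invariant subspace then contains $B$ or lies in $\ker C$, which gives (H1),
and the numerator and denominator of the transfer function do not both vanish
at $0$, which gives (H2).

The \emph{zeros} $z_i$ are the roots, with multiplicity, of
$\det\left[\begin{smallmatrix}A-\lambda I&B\\ C&0\end{smallmatrix}\right]$.
We write $\zeta:=\max\re z_i$, with $\zeta=-\infty$ if there are none. A SISO
plant of relative degree $r$, with $\beta:=CA^{r-1}B$, has the standard normal
form \cite{BIR}
\begin{equation}\label{normal}
\dot z=Qz+b_1y,\qquad y^{(r)}=b_2^Tz+\sum_{j=0}^{r-1}a_jy^{(j)}+\beta u,
\end{equation}
where the eigenvalues of $Q$ are the zeros.

If the spectrum of $CB$ lies in the open right half-plane, put
\begin{equation}\label{cstar}
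c_*:=\min\{2\re\gamma/|\gamma|^2:\ \gamma\in\operatorname{spec}(CB)\}.
\end{equation}
Thus $k\mu<c_*$ says that the eigenvalues of $-kCB$ lie inside the Hilger
circle $|1+\mu\lambda|=1$. The setting of \cite{GDD} is
\[
\zeta<0,\qquad CB+(CB)^T>0,\qquad
\sup k\mu<\frac{\lambda_{\min}\{CB+(CB)^T\}}{\lambda_{\max}\{(CB)^TCB\}}.
\]
The last quotient is at most $c_*$, and both equal $2/CB$ when $m=1$.

\section{A Time Scale Model}

A time scale $\T$ will be a closed unbounded subset of $[0,\infty)$
containing $0$; see \cite{BP} for the calculus. The input is held across the
gaps of $\T$, so that
\begin{equation}\label{hold}
\dot x(t)=Ax(t)-kBCx(\lfloor t\rfloor),\qquad
\lfloor t\rfloor:=\max(\T\cap[0,t]).
\end{equation}
On $\T$ this is the model of \cite{GDD},
\[
x^\Delta=\mathcal A(\mu(t))x,\qquad \mathcal A(\mu):=\expc(\mu A)F,\qquad
F:=A-kBC,
\]
where $\expc(X)=\sum_{j\ge0}X^j/(j+1)!$. Let $\Phi(t)$ be the transition
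matrix from $0$ to $t$. A gap of length $\mu$ contributes the factor
$M(\mu):=I+\mu\mathcal A(\mu)$. For fixed $c>0$ and $k\to\infty$,
\begin{equation}\label{first}
M(s/k)=I-sBC+O(s/k),\qquad 0\le s\le c.
\end{equation}

\begin{definition}
Given $k$ and $c>0$, a time scale is \emph{admissible} if $k\mu(t)\le c$ for
all $t\in\T$. Its \emph{rate} and the \emph{best rate} are
\[
\Lambda(k,\T):=\liminf_{t\to\infty,\ t\in\T}\frac{\log\|\Phi(t)\|}{t},\qquad
\Lambda_k(c):=\inf_{\T\ \mathrm{admissible}}\Lambda(k,\T).
\]
\end{definition}

Note that one time scale must serve all initial states. If $\T$ is periodic
and its rate is negative, then \eqref{hold} is exponentially stable,
including between samples.

For $\T$ admissible and $0<t\in\T$, the matrix $\Phi(t)$ is a limit of
products
\begin{equation}\label{product}
M(\mu_N)\cdots M(\mu_1),\qquad 0<\mu_i\le c/k,\qquad \textstyle\sum\mu_i=t.
\end{equation}
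To see this, partition $[0,t]$ by finitely many points of $\T$, so that each
cell is a gap of $\T$ or has length at most $\delta$. Sampling only at these
points changes $\lfloor\cdot\rfloor$ by at most $\delta$, and hence changes
$\Phi(t)$ by $O(\delta)$, by Gronwall's inequality.

\section{Stability Preliminaries}

Our lower bounds come from a cone estimate. We write $\wedge^q$ for the $q$th
exterior power.

\begin{lemma}\label{cone}
Let $N_{ij}$ be the blocks of $\wedge^qM(\mu)$ with respect to a
decomposition $X_1\oplus\dots\oplus X_p$ into real or complex normed spaces,
independent of $\mu$, with $X_1\ne0$. Put
\[
w(\mu):=\min_{\|v\|=1}\|N_{11}v\|-\sum_{i>1}\|N_{i1}\|.
\]
Suppose that $w(\mu)\ge e^{a\mu}$ and $w(\mu)\ge\sum_i\|N_{ij}\|$ for all
$j>1$ and $0<\mu\le c/k$. Then $\Lambda_k(c)\ge a/q$.
\end{lemma}

\begin{proof}
Let $V(v):=\|v_1\|-\sum_{j>1}\|v_j\|$. The triangle inequality gives
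\[
V(\wedge^qM(\mu)v)\ge w(\mu)\|v_1\|-\sum_{j>1}\sum_i\|N_{ij}\|\,\|v_j\|
\ge w(\mu)V(v).
\]
By \eqref{product}, $V(\wedge^q\Phi(t)v)\ge e^{at}$ for a unit vector
$v\in X_1$. Since $\|\wedge^q\Phi\|\le\mathrm{const}\,\|\Phi\|^q$, the claim
follows.
\end{proof}

We will apply this with \emph{adapted norms}. If the eigenvalues of a real
matrix $Q$ have real parts in $(a,b)$, a rescaled real Jordan basis gives a
Euclidean norm in which all singular values of $I+\mu Q$ lie in
$[1+a\mu,1+b\mu]$ for small $\mu\ge0$.

For upper bounds, let $S$ be the set of pairs $(g,T)$ in which $g$ is an
invertible product \eqref{product} and $T$ is its total duration. This is a
semigroup in $GL_n(\R)\times\R$. Its interior $U$ satisfies $SU\subset U$.
The following lemma is proved in the Appendix.

\begin{lemma}\label{interior}
Assume \textup{(H1)--(H3)}. For all sufficiently large $k$ and every $c>0$,
the point $(I,0)$ lies in the closure of $U$. Consequently $U$ is dense in $S$.
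\end{lemma}

For the rest of this section we fix such a $k$, and $c>0$. Order eigenvalues
so that $|\lambda_1(g)|\ge\dots\ge|\lambda_n(g)|$, set $\lambda_{n+1}:=0$, and
define
\[
\ell(g,T):=T^{-1}(\log|\lambda_1(g)|,\dots,\log|\lambda_n(g)|).
\]
Repeating the gaps of $(g,T)\in S$ gives a periodic discrete time scale with
rate $\ell_1(g,T)$. Let $d\in\{1,\dots,n\}$ be the least index such that
\[
|\lambda_d(g)|>|\lambda_{d+1}(g)|\qquad\text{for all }(g,T)\in U.
\]

\begin{lemma}\label{average}
The best rate is
\[
\Lambda_k(c)=\inf_{(g,T)\in S}\frac1d\sum_{i=1}^d\ell_i(g,T),
\]
and it is approached by periodic discrete time scales. In particular, if
$q\le d$, $0<\mu\le c/k$ and $M(\mu)$ is invertible, then
\begin{equation}\label{upper}
\Lambda_k(c)\le\frac1{q\mu}\sum_{i=1}^q\log|\lambda_i(M(\mu))|.
\end{equation}
\end{lemma}

\begin{proof}
Call the infimum $a$. Every $(g,T)\in S$ has $\|g\|\ge e^{aT}$. Since
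$\det M$ has isolated zeros, \eqref{product} gives $\|\Phi(t)\|\ge e^{at}$, so
$\Lambda_k(c)\ge a$.

Let $\mathcal L$ be the closure of $\ell(U)$. It contains $\ell(S)$. Let
$\pi_j$ replace coordinates $j$ and $j+1$ of a vector by their mean. We claim
that
\begin{equation}\label{claim}
\pi_j\mathcal L\subset\mathcal L,\qquad 1\le j<d.
\end{equation}
This suffices. The $\pi_j$ are orthogonal projections, so the powers of
$\pi_1\cdots\pi_{d-1}$ converge to the projection that averages the first $d$
coordinates. Hence $\inf_U\ell_1\le a$.

First observe that each value of $\ell$ on $U$ is taken at an element of $U$
whose matrix is diagonalizable with positive eigenvalues. Indeed, perturb
each companion block of the rational canonical form so that its eigenvalues
keep their moduli but become simple, with arguments in $\pi\mathbb Q$. Then
take a power.

Since $U$ is open, it is therefore enough to show
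$\pi_j\ell(h,T_h)\in\mathcal L$ when $(h,T_h)\in U$ and, in a suitable basis,
$h=\diag(h_1,\dots,h_n)$ with $h_1>\dots>h_n>0$. As $j<d$, the same
observation gives $(\Gamma D\Gamma^{-1},T)\in U$, where $D$ is diagonal and
\[
D_1>\dots>D_j=D_{j+1}>\dots>D_n>0.
\]
Let $R_\phi$ be the rotation by $\phi$ in the coordinate plane $(j,j+1)$. It
commutes with $D$. For all large $N$,
\[
v_\phi:=\Gamma D^NR_\phi\Gamma^{-1}=(\Gamma DR_{\phi/N}\Gamma^{-1})^N
\]
satisfies $(v_\phi,NT)\in U$ for $0\le\phi\le\pi$.

Write $m_i(v)$ for the leading principal minor of order $i$. As $N\to\infty$,
the quotient $m_i(v_\phi)/(D_1\cdots D_i)^N$ converges, uniformly in $\phi$, to
a limit $\delta_i(\Gamma,\phi)$. For $i\ne j$ the limit does not depend on
$\phi$, because the dominant eigenspace of $\wedge^iD$ is a line fixed by
$\wedge^iR_\phi$. For $i=j$ that eigenspace is a plane on which
$\wedge^jR_\pi=-I$, so $\delta_j(\Gamma,\pi)=-\delta_j(\Gamma,0)$. Each
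$\delta_i(\cdot,0)$ is a rational function equal to $1$ at $\Gamma=I$. After a
small change of $\Gamma$, none of them vanishes. We can thus fix $N$ so that
\[
m_i(v_\phi)\ne0\quad(i\ne j,\ 0\le\phi\le\pi),\qquad m_j(v_0)m_j(v_\pi)<0.
\]

Now consider $g_{L,\phi}:=h^Lv_\phi$, which has duration $LT_h+NT$. As
$L\to\infty$, the matrix $\wedge^ig_{L,\phi}/(h_1\cdots h_i)^L$ converges
uniformly to a matrix of rank one and trace $m_i(v_\phi)$. Therefore
\begin{equation}\label{partial}
\sum_{l\le i}\log|\lambda_l(g_{L,\phi})|=L\sum_{l\le i}\log h_l+O(1),\qquad
i\ne j,
\end{equation}
uniformly in $\phi$. Also, for large $L$ the product
$\lambda_1\cdots\lambda_j$ is real with opposite signs at $\phi=0$ and
$\phi=\pi$. If $|\lambda_j|>|\lambda_{j+1}|$ held for all $\phi$, this product
would be real, nonzero and continuous on $[0,\pi]$. So
$|\lambda_j|=|\lambda_{j+1}|$ at some $\phi_L$. Together with
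\eqref{partial}, this gives
$\ell(g_{L,\phi_L},LT_h+NT)\to\pi_j\ell(h,T_h)$ and proves \eqref{claim}.
\end{proof}

To bound $d$ from below, we follow the eigenvalues of a single step as $\mu$
varies.

\begin{lemma}\label{cross}
Let $J\subset(0,c/k]$ be a nondegenerate compact interval. Suppose that on
$J$ the characteristic polynomial of $M(\mu)$ is a product of pairwise
coprime real monic polynomials $p_1,\dots,p_l$ that depend continuously on
$\mu$. Then there are integers $d_i\ge0$ with sum $d$ and the following
property. For every $\mu\in J$ one can select $d_i$ roots of each $p_i$ so
that the selection is closed under conjugation, and no unselected root has
larger modulus than a selected root.
\end{lemma}

\begin{proof}
Take $(v,T)\in U$ near $(I,0)$. The characteristic polynomial of $M(\mu)v$
has a factorization of the same kind, uniformly close to the given one. At
the finitely many $\mu\in J$ where $M(\mu)$ is singular, we may assume that
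roots of different factors have different moduli. This condition on $v$ is
open. It is dense because replacing $v$ by $v(I+\sum\varepsilon_iP_i)$, where
the $P_i$ are the spectral projections of $M(\mu)v$ belonging to the factors,
multiplies the roots of the $i$th factor by $1+\varepsilon_i$.

At every other $\mu$ we have $(M(\mu)v,\mu+T)\in U$, so
$|\lambda_d|>|\lambda_{d+1}|$ and the list $\lambda_1,\dots,\lambda_d$ is
closed under conjugation. In both cases the number $d_i$ of roots of the
$i$th factor in this list is well defined and locally constant in $\mu$. It
is therefore constant on $J$. Let $v\to I$ along a sequence on which the
$d_i$ are fixed. Limits of the lists give the selection where $M(\mu)$ is
invertible, and a further limit gives it at the remaining points.
\end{proof}

\section{System Stability}

In the first three theorems $c$ is fixed, $k\to\infty$, and error terms are
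uniform in $\mu\le c/k$. We begin with the plants closest to those of
\cite{GDD}.

\begin{theorem}[Hilger Threshold]\label{hilger}
Suppose that $n>m$ and that the spectrum of $CB$ lies in the open right
half-plane. Let $c_*$ be given by \eqref{cstar}.
\begin{enumerate}
\item[\textup{(i)}] If $c<c_*$, then $\Lambda(k,\T)\to\zeta$ uniformly over
admissible time scales.
\item[\textup{(ii)}] If $c>c_*$ and \textup{(H1)--(H3)} hold, then there is
$\kappa>0$ such that, for every sufficiently large $k$, some admissible
periodic time scale has rate less than $-\kappa k$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Put $G:=CB$. In coordinates $(z,y)$ on $\ker C\oplus\operatorname{im}B$ we
have $BC=\diag(0,G)$, and the zeros are the eigenvalues of the upper left
block $Q$ of $A$. Since $\expc(\mu A)=I+O(1/k)$,
\[
\mathcal A(\mu)=\begin{bmatrix}Q+O(1/k)&O(1)\\ O(1)&-kG+O(1)\end{bmatrix}.
\]
Let $X_1$ be the spectral subspace of $Q$ for the eigenvalues with real part
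$\zeta$, and $X_2$ the complementary one. For small $\eta>0$, choose adapted
norms for $(\zeta-\eta,\zeta+\eta)$ on $X_1$, and with upper bound
$\zeta-3\eta$ on $X_2$. The spectral radius of $I-cG$ is less than one. By
convexity there are a norm $|\cdot|$ and $\delta>0$ with
$|I-sG|\le1-\delta s$ on $[0,c]$. Give the $y$-space $X_3$ the norm
$k^{-1/2}|y|$.

With $q=1$ in Lemma~\ref{cone}, we have $w\ge1+\mu(\zeta-\eta-o(1))$, and the
three column sums are at most
\[
1+\mu(\zeta+\eta+o(1)),\qquad 1+\mu(\zeta-3\eta+o(1)),\qquad
1-\mu(\delta k-O(k^{1/2})).
\]
Thus $\Lambda_k(c)\ge\zeta-2\eta$ for large $k$. The largest column sum bounds
$M(\mu)$ in the norm $\sum\|x_j\|$, so every admissible rate is at most
$\zeta+2\eta$.

(ii) Fix $s_0\in(0,c_*)$ with $I-s_0G$ invertible. By \eqref{first}, for
$s\in[s_0,c]$ the matrix $M(s/k)$ has $n-m$ \emph{slow} eigenvalues near $1$
and $m$ \emph{fast} eigenvalues near those of $I-sG$. The two groups are
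disjoint, so Lemma~\ref{cross} applies. At $s=c$ some fast eigenvalue exceeds
all the slow ones in modulus. Hence at least one fast eigenvalue is selected,
for every $s$. At $s=s_0$ all slow eigenvalues exceed all fast ones in
modulus, so all the slow ones are selected too. Thus $d\ge n-m+1$, and
\eqref{upper} gives
\[
\limsup_{k\to\infty}\frac{\Lambda_k(c)}{k}\le
\frac{\log|\lambda_1(I-s_0G)|}{(n-m+1)s_0}<0.\qedhere
\]
\end{proof}

Next we drop the sign condition on $CB$. Let $\gamma_1,\dots,\gamma_n$ be the
eigenvalues of $BC$, that is, those of $CB$ together with $n-m$ copies of $0$.
Put
\[
f_i(s):=s^{-1}\log|1-s\gamma_i|,\qquad f_i(0):=-\re\gamma_i.
\]
Call a nonempty set $\mathcal D\subset\{1,\dots,n\}$ \emph{dominant} if
\[
f_i(0)>f_j(0)\quad\text{and}\quad f_i(c)>f_j(c)\qquad
\text{for all }i\in\mathcal D,\ j\notin\mathcal D.
\]
The full index set is dominant, and the dominant sets are nested.

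\begin{theorem}\label{mimo}
Assume \textup{(H1)--(H3)}. Suppose that, for each $s\in\{0,c\}$, the equality
$f_i(s)=f_j(s)$ holds only when $\gamma_j\in\{\gamma_i,\bar\gamma_i\}$. If
$\mathcal D$ is the smallest dominant set, then
\[
\lim_{k\to\infty}\frac{\Lambda_k(c)}{k}
=\inf_{0\le s\le c}\frac1{|\mathcal D|}\sum_{i\in\mathcal D}f_i(s)
\in[-\infty,\infty).
\]
\end{theorem}

\begin{proof}
Let $q:=|\mathcal D|$. The function
$(|1-s\gamma|^2-1)/s=s|\gamma|^2-2\re\gamma$ is affine in $s$. Hence there is
$\delta>0$ such that
\begin{equation}\label{gap}
|1-s\gamma_i|-|1-s\gamma_j|\ge\delta s,\qquad
i\in\mathcal D,\ j\notin\mathcal D,\ 0\le s\le c.
\end{equation}

For the lower bound we may assume that the infimum is finite. Then
$|1-s\gamma_i|$ is bounded away from zero for $i\in\mathcal D$. Given
$\eta>0$, choose a complex basis in which $BC$ is within $\eta$ of
$\diag(\gamma_i)$. For large $k$, \eqref{first} gives
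\[
\wedge^qM(s/k)=\diag\Big(\prod_{i\in\mathcal I}(1-s\gamma_i)\Big)_{|\mathcal I|=q}
+O(\eta s),
\]
with a constant independent of $\eta$. By \eqref{gap}, the entry
$\mathcal I=\mathcal D$ exceeds every other diagonal entry in modulus by a
fixed multiple of $s$. For small $\eta$, Lemma~\ref{cone} applies with the
coordinate lines as blocks. It yields the lower bound up to $O(\eta)$.

For the upper bound, group the indices into classes of equal or conjugate
$\gamma_i$. Choose $s_0\in(0,c)$ so small that the $f_i(s_0)$ are ordered like
the $f_i(0)$. For large $k$ the classes give coprime real factors of the
characteristic polynomial on $[s_0/k,c/k]$, and Lemma~\ref{cross} applies. At
both endpoints the classes are strictly ordered by modulus. So at most one
class is partly selected, the classes containing a selected root form a
dominant set, and the fully selected classes, if there are any, also form a
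dominant set.

If some class is fully selected, it follows that $d\ge q$, and we use
\eqref{upper} with this $q$. Otherwise $\mathcal D$ is a single class, its
functions $f_i$ coincide, and we use \eqref{upper} with $1$ in place of $q$.
In both cases \eqref{first} and \eqref{gap} give
$\limsup\Lambda_k(c)/k\le q^{-1}\sum_{\mathcal D}f_i(s)$ for every
$s\in(0,c]$ with $I-sBC$ invertible. These $s$ are dense in $[0,c]$.
\end{proof}

For a minimal SISO plant with $r=1$, $\beta>0$ and $n>1$,
Theorem~\ref{hilger} shows that $\Lambda_k(c)$ tends to $\zeta$ if $c<2/\beta$
and to $-\infty$ if $c>2/\beta$. (For $n=1$ the limit is plainly $-\infty$.)
We turn to the other SISO plants. When $r=2$ and $\beta>0$, two branches of
the root locus approach the vertical line with real part
\[
\chi:=\tfrac12\Big(\operatorname{tr}A-\sum z_i\Big).
\]
Define
\begin{equation}\label{mean}
\bar\chi:=\frac{2\chi+\sum_{\re z_i>\chi}\re z_i}{2+\#\{i:\re z_i>\chi\}}.
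\end{equation}

\begin{theorem}\label{siso}
Let the plant be minimal and SISO. If $r=2$ and $\beta>0$, then
\begin{enumerate}
\item[\textup{(i)}] $\Lambda_k(c)\to\chi$ if $\zeta\le\chi$;
\item[\textup{(ii)}] $\Lambda_k(c)\to\zeta$ if $c<4(\zeta-\chi)/\beta$;
\item[\textup{(iii)}] $\Lambda_k(c)\to\bar\chi$ if
$c>4(\zeta-\chi)/\beta>0$ and no zero has real part $\chi$.
\end{enumerate}
If $r\ge3$ or $\beta<0$, then $\Lambda_k(c)\to+\infty$ for every $c>0$.
\end{theorem}

\begin{proof}
Suppose first that $r=2$ and $\beta>0$. Comparing traces in \eqref{normal}
gives $a_1=2\chi$. Put $\omega:=\sqrt{k\beta}$ and
$\theta:=\mu\omega^2\in[0,\beta c]$. For a real constant $\alpha$, use the
coordinates
\[
(\omega^{1/2}z,\ \xi_1,\ \xi_2),\qquad \xi_1:=\omega y,\quad
\xi_2:=\dot y-\alpha y.
\]
Up to $O(\omega^{-1/2})$, both $A$ and $F$ are then block diagonal with first
block $Q$. Their second blocks are, respectively,
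\[
\begin{bmatrix}\alpha&\omega\\0&2\chi-\alpha\end{bmatrix},\qquad
\begin{bmatrix}\alpha&\omega\\-\omega&2\chi-\alpha\end{bmatrix}.
\]
Since $\mathcal A=F+\frac\mu2AF+O(\mu^2\omega^3)$ and $\mu=O(\omega^{-2})$,
\begin{equation}\label{block}
\mathcal A(\mu)=\diag(Q,H)+O(\omega^{-1/2}),\qquad
H:=\begin{bmatrix}\alpha-\theta/2&\omega\\-\omega&2\chi-\alpha\end{bmatrix}.
\end{equation}
Direct multiplication gives
\begin{equation}\label{singular}
(I+\mu H)^T(I+\mu H)
=I+2\mu\diag(\alpha,\ 2\chi-\alpha+\theta/2)+O(\mu/\omega).
\end{equation}

The matrix $H/\omega$ tends to a rotation through a right angle, so $H$ has
an eigenbasis with bounded condition number. By Gershgorin's theorem, with
$Q$ in rescaled Jordan form, $\mathcal A(\mu)$ has slow eigenvalues $z_i+o(1)$
and a fast pair $\chi-\theta/4\pm\mathrm i\omega+o(1)$. For each of them,
$\mu^{-1}\log|1+\mu\lambda|=\re\lambda+\mu|\lambda|^2/2+O(\mu)$. The
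coordinates of $\ell(M(\mu),\mu)$ are therefore
\begin{equation}\label{exponents}
\re z_i+o(1)\quad\text{(slow)},\qquad
\chi+\theta/4+o(1)\quad\text{(fast, twice)}.
\end{equation}

\emph{Upper bounds.} The choice $\T=[0,\infty)$, for which $\theta=0$, gives
$\limsup\Lambda_k(c)\le\max\{\chi,\zeta\}$. This is the upper bound in (i) and
(ii). In case (iii), take $\varepsilon>0$ so small that
$\chi+\beta\varepsilon/4<\re z_i$ whenever $\re z_i>\chi$. Apply
Lemma~\ref{cross} to the slow and fast factors on $[\varepsilon/k,c/k]$. At
$\mu=c/k$ the fast pair has strictly the largest modulus, since
$\chi+\beta c/4>\zeta$. As the selection is closed under conjugation, both
fast roots are selected. At $\mu=\varepsilon/k$ this forces the selection of
every slow root with $\re z_i>\chi$. Hence $d$ is at least the denominator of
\eqref{mean}. Now \eqref{upper} and \eqref{exponents} at $\mu=\varepsilon/k$
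give $\limsup\Lambda_k(c)\le\bar\chi+O(\varepsilon)$. Let $\varepsilon\to0$.

\emph{Lower bound in} (ii). Take $\alpha=\chi+\beta c/4<\zeta$. By
\eqref{singular}, $\|I+\mu H\|\le1+\mu(\alpha+o(1))$. Choose $X_1$ and $X_2$
as in the proof of Theorem~\ref{hilger}(i), and let $X_3$ be the $\xi$-plane.
By \eqref{block}, all off-diagonal blocks of $M(\mu)$ are $o(\mu)$.
Lemma~\ref{cone} with $q=1$ gives $\liminf\Lambda_k(c)\ge\zeta$.

\emph{Lower bound in} (i) \emph{and} (iii). Take $\alpha=\chi$. Let $E$ be the
sum of the $\xi$-plane and the spectral subspace of $Q$ for $\re z_i\ge\chi$.
Let $E'$ be the remaining spectral subspace of $Q$, and $q:=\dim E$. Use
adapted norms on the two spectral subspaces, and make the three summands
orthogonal. By \eqref{singular}, there is $\eta>0$ such that the singular
values of $M_0:=I+\mu\diag(Q,H)$ are at least $1+\mu(\chi-\eta)$ on $E$ and at
most $1+\mu(\chi-3\eta)$ on $E'$.

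The map $\wedge^qM_0$ preserves the line $X_1:=\wedge^qE$ and its orthogonal
complement $X_2$. On $X_1$ it is multiplication by
\[
\det(M_0|_E)=1+\mu\Big(2\chi+\frac\theta2+\sum_{\re z_i\ge\chi}\re z_i\Big)
+O(\mu^2).
\]
Each of its singular values on $X_2$ is obtained from this determinant by
exchanging at least one singular value on $E$ for one on $E'$. So its norm on
$X_2$ is at most $(1-\eta\mu)\det(M_0|_E)$. Since
$\wedge^qM(\mu)=\wedge^qM_0+o(\mu)$ and $\theta\ge0$, Lemma~\ref{cone} gives
\[
\liminf_{k\to\infty}\Lambda_k(c)\ge
\frac1q\Big(2\chi+\sum_{\re z_i\ge\chi}\re z_i\Big).
\]
The right side is $\chi$ in case (i) and $\bar\chi$ in case (iii).

\emph{The remaining plants.} If $r=1$ and $\beta<0$, apply
Theorem~\ref{mimo}. The set $\mathcal D$ consists of the index of the
eigenvalue $\beta$, and the limit is positive. Otherwise $r\ge2$. Put
$\omega:=|k\beta|^{1/r}$ and use the coordinates $z$ and $y^{(j)}/\omega^j$,
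$0\le j<r$. Then $A=O(\omega)$ and $\mu\omega\to0$, so
\[
M(\mu)=I+\mu\omega\big(\diag(0,K)+o(1)\big),
\]
where $K$ is the companion matrix of $\lambda^r+\sgn\beta$. If $r\ge3$ or
$\beta<0$, then $K$ has an eigenvalue with positive real part. Let $X_1$ be
the spectral subspace of $\diag(0,K)$ for all such eigenvalues and $X_2$ the
complementary one, with adapted norms. Lemma~\ref{cone} gives
$\Lambda_k(c)\ge\delta\omega$ for some $\delta>0$.
\end{proof}

The time scales obtained so far depend on the plant. A switching search in
the manner of M{\aa}rtensson \cite{Mart} and Fu and Barmish \cite{FB} removes
this dependence, while keeping the gain monotone. Fix $m$, and let
$\mathcal P$ consist of the following plants, of all orders $n>m$:
\begin{itemize}
\item those that satisfy (H1)--(H3) and have the spectrum of $CB$ in the open
right half-plane;
\item if $m=1$, also the minimal plants with $r=2$, $\beta>0$, $\bar\chi<0$
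and no zero with real part $\chi$.
\end{itemize}

\begin{theorem}\label{adaptive}
There is one causal rule that generates a time scale and a nondecreasing gain
$k(t)>0$ from the sampled output, with the following property. For every
plant in $\mathcal P$ and every initial state, under $u=-k(t)y$ the gain is
eventually constant, the time scale is eventually periodic, and $x(t)\to0$
exponentially.
\end{theorem}

\begin{proof}
A \emph{candidate} is a gain $k\ge1$ together with a periodic time scale of
graininess at most $1$, whose period begins with a continuous interval. By
Theorems~\ref{hilger} and~\ref{siso} and Lemma~\ref{average}, each plant in
$\mathcal P$ is stabilized by candidates of arbitrarily large gain. Here we
use that inserting a short continuous interval changes the transition matrix
over one period only slightly. Such a candidate satisfies one estimate
$\|C\Phi(t)\|\le Ke^{-\alpha t}$, with $\alpha>0$, on a whole neighborhood of
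the plant.

For each $n$, the two parts of $\mathcal P$ are locally closed sets of
triples. So $\mathcal P$ is an increasing union of compact sets. Cover each of
these in turn by finitely many such neighborhoods, using gains larger than
all those used before. This gives a list of candidates $(k_j,\T_j)$ with
constants $K_j,\alpha_j$, which we order so that $k_j$ is nondecreasing. Every
plant in $\mathcal P$ lies in infinitely many of the neighborhoods.

Stage $j$ starts at time $\tau_j$, where $\tau_1=0$, and uses $k_j$ on
$\tau_j+\T_j$. It ends with the first period in which some measured output
violates
\begin{equation}\label{test}
\|y(t)\|\le jK_je^{jk_j\tau_j}e^{-\alpha_j(t-\tau_j)}.
\end{equation}
For a given plant there is $b$ such that $\|\mathcal A(\mu)\|\le bk$ whenever
$k\ge1$ and $\mu\le1$. Hence $\|x(\tau_j)\|\le e^{bk_j\tau_j}\|x(0)\|$. A
stage with $j\ge\max\{b,\|x(0)\|\}$ whose neighborhood contains the plant can
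therefore never end. So there is a last stage $j$, and \eqref{test} holds on
all of its continuous intervals. By (H1) the pair $(A-k_jBC,C)$ is
observable. The state at the start of each period is thus bounded by a
constant times the supremum of $\|y\|$ on the continuous interval that
follows, and it decays exponentially. So does the state within each period.
\end{proof}

\section{Discussion}

We give three examples. The first can be checked by hand. The plant
$(s-1)/s^2$ has the realization $\dot x_1=x_2$, $\dot x_2=u$, $y=x_2-x_1$.
Since $\det F=-k$ and $\det(I-M(\mu))=-k\mu^2$, it is unstable for every $k>0$
under continuous feedback and under every uniform sampling. Take $k=200/21$.
Then
\[
M(1/10)=\frac1{210}\begin{bmatrix}11\\10\end{bmatrix}
\begin{bmatrix}20&1\end{bmatrix}.
\]
Starting from $(231,210)^T$, which spans its range, gaps of length $1$ and
$1/2$ lead to a state with positive coordinates and $y=923/7$. The next held
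input is negative, so $20x_1+x_2$ reaches zero after some time
$\mu_*\approx2.23$. On the time scale with repeating gaps
$1/10,\,1,\,1/2,\,\mu_*$, every solution vanishes after five steps.

For the second example, consider
\[
\frac{s-1}{(s-2)(s+3)(s+4)}.
\]
Continuous feedback leaves a real pole to the right of $1$, whatever the
gain. Here $\beta=1$, $\zeta=1$ and $\chi=-3$. The best rate tends to $1$ for
$c<16$ and to $-5/3$ for $c>16$. Formula \eqref{mean} also shows that a stable
zero helps only while it lies to the right of the asymptotes. With $\chi=-1$,
the zeros $5/2$ and $-9/10$ give $\bar\chi=-1/10$. The zeros $5/2$ and
$-11/10$ give $\bar\chi=1/6$, and then no fixed $c$ permits stabilization at
high gain.

For the third example, let $n>m=2$, assume (H1) and (H2), and let $CB$ have
eigenvalues $-1$ and $3$. Theorem~\ref{mimo} gives
$\Lambda_k(c)/k\to c^{-1}\log(1+c)$ for $c<1$, $c\ne2/3$, and
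$\Lambda_k(c)/k\to-\infty$ for $c>1$. Thus the time scale can also compensate
for a loop that is closed with the wrong sign.

Some hypotheses of the kind (H1) and (H2) are needed. An unstable
uncontrollable mode cannot be moved, and a vector in $\ker F$ is an
equilibrium on every time scale. We do not know whether the simple eigenvalue
in (H3) is needed. We have not determined the limits at the thresholds
themselves, or at the ties excluded in Theorems~\ref{mimo} and~\ref{siso}.
The proofs give no bound on the period or the overshoot of a nearly optimal
time scale. Finally, Theorem~\ref{adaptive} uses a switching rule, not the
update law $k^\Delta=\|y\|^2$ of \cite{GDD}.

\section{Conclusions}

For generic plants with the spectrum of $CB$ in the right half-plane, the
Hilger circle separates two regimes of high-gain control. While the
eigenvalues of $-kCB$ are kept a fixed margin inside it, the zeros determine
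the limiting rate on every time scale. Once one of them may leave it by a
fixed margin, a periodic time scale removes that limitation. For SISO plants
of relative degree two with $CAB>0$, the corresponding threshold is
$k\mu CAB=4(\zeta-\chi)$. Beyond it, when no zero lies on the asymptotes, the
best rate tends to the mean \eqref{mean}. For SISO plants of higher relative
degree, no time scale with a fixed bound on $k\mu$ is stabilizing at high
gain.

\section{Appendix}

We prove Lemma~\ref{interior}. The first step uses a classical argument about
irreducible Lie algebras that contain a matrix of rank one. The second is an
accessibility argument of the kind developed by Jakubczyk and Sontag
\cite{JS}.

\begin{proof}[Proof of Lemma~\ref{interior}]
By (H2), $F$ is invertible for large $k$. The function $M$ is entire, with
$M'(\mu)=e^{\mu A}F$. So $X:=M^{-1}M'$ is meromorphic, with $X(0)=F$ and
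$X'(0)=AF-F^2=kBCF$. Choose $\varepsilon\in(0,c/k)$ so that $M$ is invertible
on $[0,\varepsilon]$. Write $\hat M(\mu):=(M(\mu),\mu)$ and
$\hat X(\mu):=(X(\mu),1)$.

\emph{Step 1. The elements $\hat X(\mu)$, $0<\mu<\varepsilon$, generate the
Lie algebra $\mathfrak{gl}_n(\R)\oplus\R$.} It suffices to consider the
complex Lie algebra $\mathfrak g$ that they generate. By analytic
continuation, it contains $(F,1)$, $(BCF,0)$, and $(P,0)$ for every residue
$P$ of $X$.

We first find $(P,0)\in\mathfrak g$ with $P$ of rank one and trace one. If
$m=1$ and $CB=0\ne CAB$, take $P=BCF/(CAB)$. Otherwise $\det(I-sBC)$ has a
simple zero, by (H3). Formula \eqref{first} holds locally uniformly for
complex $s$, so $\det M$ has a simple zero for large $k$, by Hurwitz's
theorem. The residue $P$ of $X$ there has trace one, because
$\operatorname{tr}X=(\det M)'/\det M$. It has rank one, because the adjugate
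of a singular matrix has rank at most one.

Write $P=vw^T$ with $w^Tv=1$, and let $\mathfrak h$ be the projection of
$\mathfrak g$ to $\mathfrak{gl}_n(\C)$. A subspace invariant under
$\mathfrak h$ is invariant under $F$, $F^{-1}$ and $BCF$, hence under $BC$
and $A$. So $\mathfrak h$ is irreducible, by (H1). It splits into eigenspaces
$\mathfrak h_{-1}\oplus\mathfrak h_0\oplus\mathfrak h_1$ of $[P,\cdot\,]$.
Here $\mathfrak h_{-1}=\{pw^T:p\in V\}$ for some subspace $V\subset\ker w^T$,
and the elements of $\mathfrak h_1$ have range in $\C v$. An element
$Z\in\mathfrak h_0$ satisfies $Zv=av$ and $[Z,pw^T]=(Zp-ap)w^T$ for some
scalar $a$, so it preserves $V$. Thus $\C v+V$ is invariant under
$\mathfrak h$, and $V=\ker w^T$. The transposed argument shows that
$\mathfrak h_1$ contains every $vp^T$ with $p^Tv=0$. These two families
generate $\mathfrak{sl}_n(\C)$. Taking commutators, $\mathfrak g$ contains
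$\mathfrak{sl}_n(\C)\oplus0$. Together with $(P,0)$ and $(F,1)$, this
completes the step.

\emph{Step 2. Some product map is a submersion.} Consider the maps
\[
(\mu_1,\dots,\mu_N)\mapsto\hat M(\mu_1)\cdots\hat M(\mu_N),\qquad
\mu_i\in(0,\varepsilon).
\]
Choose $N$ and a point at which the rank is largest among all these maps. Let
$W$ be the image of the differential there, left-translated to the identity.
Append on the right further factors with product $g$, possibly empty, and
then one more factor $\hat M(\mu)$. The new image contains both
$\operatorname{Ad}(g\hat M(\mu))^{-1}W$ and $\hat X(\mu)$. By maximality it
equals the former. Hence $W$ contains the span $W_0$ of all the elements
$\operatorname{Ad}(g\hat M(\mu))\hat X(\mu)$.

The space $W_0$ is invariant under each $\operatorname{Ad}\hat M(\mu)$, hence
under its inverse, and so it contains every $\hat X(\mu)$. Differentiating
$\operatorname{Ad}(\hat M(\mu)^{-1}\hat M(\mu'))$ at $\mu'=\mu$ shows that
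$W_0$ is invariant under $[\hat X(\mu),\cdot\,]$. By Step~1, $W$ is the whole
Lie algebra. The chosen map is analytic, so it is a submersion on a dense
subset of $(0,\varepsilon)^N$. The images of these points lie in $U$, and
they accumulate at $(I,0)$. Since $SU\subset U$, it follows that $U$ is dense
in $S$.
\end{proof}

\end{document}
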